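# Entangle-Forward Coding for Quantum Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of classical messages over a fully quantum relay channel, without pre-shared entanglement. We prove a single-letter lower bound based on an *entangle-forward* strategy, in which each block delivers the relay's share of an entangled input for the next block. Entangled inputs are allowed if each block replenishes what it consumes, and if some pure relay input gives positive coherent information from the sender to the relay. For every channel, the bound contains Pereg's partial decode-forward bound. On a family of Hadamard relay channels, it equals the capacity and can be arbitrarily large, while the regularized partial decode-forward and measure-forward bounds are arbitrarily small. Hence the capacity formula stated earlier for Hadamard relay channels fails when the relay has a quantum memory. We then prove a computable capacity formula for a product of two components. One is an instrument selected by a classical relay input, with every setting efficient or entanglement-breaking. The other is a Bell measurement that the destination observes through a random linear map. This covers Hadamard relay channels with a classical relay input, and stabilizer Hadamard relay channels. Finally, we show that the capacity problem for general Hadamard relay channels contains that of every point-to-point quantum channel.

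## I. Introduction

A relay helps a distant sender in two ways: it repeats what it has learned, and it coordinates its signal with the sender's. In a classical network, the coordination rests on messages that both terminals already know. In a quantum network, the terminals may also be entangled, and the network itself may supply the entanglement.

The classical relay channel is due to van der Meulen [2]. Cover and El Gamal [3] developed its basic coding strategies and found the capacity in the degraded case. Savov et al. [4] and Ding et al. [5] treated classical inputs with quantum outputs. Pereg [1] introduced the fully quantum model and derived the partial decode-forward, measure-forward, and assist-forward bounds. He also stated that full decode-forward achieves the capacity of Hadamard relay channels. In all three schemes, the inputs of the sender and the relay are in a product state given the classical codewords.

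The closest subsequent work is by Ilin and Pereg [6], who send *quantum* messages. They allow entangled inputs and reuse entanglement from one block in the next. Their unassisted rates are at most a coherent information at the destination, so they give no positive rate on a Hadamard relay channel. The same authors [7] determined capacities of two models in which the relay observes Pauli errors. Mizrahi and Pereg [8] showed that pre-shared entanglement between the sender and a strictly causal relay cannot beat the cutset bound of a *classical* channel.

We return to classical messages and no pre-shared entanglement, and obtain the following results.

1. Theorem 1 gives a lower bound that contains partial decode-forward. It admits entangled inputs under an entanglement balance condition and a start-up condition on the channel.
2. Theorem 2 shows that the gain is unbounded, even over the regularized partial decode-forward and measure-forward bounds. The separating channels are Hadamard relay channels. Thus [1, Th. 3] is false for relays with quantum memory, which the code definition in [1] allows.
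3. Theorem 3 shows that the new bound is the capacity for the product class described in the abstract. The formula is single-letter, with bounded auxiliary dimensions.
4. Proposition 6 embeds the classical capacity of an arbitrary quantum channel in a Hadamard relay channel. We do not determine the capacity of all Hadamard relay channels.

Our scheme combines block Markov coding [3], backward decoding [9], and simultaneous classical and quantum transmission [10]. Charging each block for its input state, and encoding in reverse time order, are ideas from Bennett et al. [11]. Keeping a reference for a probe is familiar from quantum reading [12]. Our converse follows the method of tracking information and entanglement through a protocol, used in different forms in [8], [13], [14].

Section II defines the channels and Section III the codes. Section IV states the results, Section V gives examples, and Section VI discusses what remains open. The proofs are in Appendices A–E. Statement numbers from [1] refer to its November 2024 arXiv version.

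## II. Definitions and Channel Model

### A. Notation, States, and Information Measures

All alphabets and dimensions are finite. Logarithms are in base two, and $h$ is the binary entropy. We write $H$ and $I$ for quantum entropy and mutual information, and $I(S\rangle E)=H(E)-H(SE)$ for coherent information.

The entanglement of formation $E_{\rm form}$ is the least average entanglement entropy over pure-state decompositions. It is convex and does not increase on average under local instruments [15].

Let $\Phi$ denote a maximally entangled state. The Bell basis in dimension $d\times d$ is $|\Phi^z\rangle=(\mathsf W_z\otimes\mathbb 1)|\Phi\rangle$, where the $\mathsf W_z$ are generalized Pauli operators. For $\ell$ qubits, $z\in\mathbb F_2^{2\ell}$. A Bell measurement on $AD$ has two properties that we use often.

- On a product input, every outcome has probability at most $1/d$.
- On $\Phi_{SA}\otimes\Phi_{DG}$, the outcome is uniform and $SG$ is left in a Bell state determined by the outcome. This is entanglement swapping [16].

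### B. Channel Model

A quantum relay channel is a memoryless channel $\mathcal N_{AD\to BE}$. The sender, Alice, transmits $A$. The relay transmits $D$ and receives $E$. The destination, Bob, receives $B$.

### C. Special Cases

**Definition 1** ([1]). A *Hadamard relay channel* has the form
$$\mathcal N(\rho)=\sum_y \operatorname{Tr}(\Lambda_y\rho)\,\sigma^y_B\otimes|y\rangle\langle y|_{E},$$
where $\{\Lambda_y\}$ is a POVM on $AD$.

In [1], these are defined as degraded channels with a classical relay observation. The two definitions agree, since degradedness makes the input reference and $B$ conditionally independent given $E$ in the Choi state [1, Sec. VI-C].

**Definition 2.** A *controlled instrument channel* has the form
$$\mathcal N'_{A'D'\to B'E'}(\rho)=\sum_{t,y}\sigma^{t,y}_{B'}\otimes|y\rangle\langle y|_Y\otimes\mathcal M_{t,y}\big(\langle t|\rho|t\rangle_{D'}\big),\qquad E'=(Y,F).$$
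Here $\{|t\rangle\}$ is a basis of $D'$, and for each $t$, $\{\mathcal M_{t,y}\}_y$ is an instrument from $A'$ to $F$. We require each setting $t$ to be of one of two types:

- *efficient*: every $\mathcal M_{t,y}$ has a single Kraus operator;
- *entanglement-breaking*: every $\mathcal M_{t,y}$ has Kraus operators of rank one.

Taking $F$ trivial shows that this class contains all Hadamard relay channels with a classical relay input, and all classical degraded relay channels.

**Definition 3.** A *linear Bell channel* $\mathcal N''_{A''D''\to B''E''}$ takes $\ell$ qubits from each transmitter and performs a Bell measurement, with outcome $Z\in\mathbb F_2^{2\ell}$. It independently draws a binary matrix $\Theta$ with $2\ell$ columns from a fixed, finitely supported distribution. The outputs are $E''=(\Theta,Z)$ and $B''=(\Theta,\Theta Z)$.

This is a Hadamard relay channel. The matrix can describe erasures or partial access to the outcome.

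## III. Coding

**Definition 4** ([1]). A $(2^{nR},n)$ code consists of a state of $A^n$ for each message $m\in[1:2^{nR}]$, a sequence of relay encoding channels, and a decoding POVM on $B^n$. At time $i$, the relay maps its memory and $E_{i-1}$ to a new memory and $D_i$. It then receives $E_i$. Initially, the terminals are uncorrelated.

The capacity $C(\mathcal N)$ is the supremum of the rates at which the average error probability can be made to vanish.

**Remark 1.** The relay's memory is quantum. In [1, Def. 3], its dimension at time $i$ is $(\dim E)^{i-1}$. Our converse allows any finite memory. Our codes use $O(n)$ qubits of memory for any number of blocks of length $n$. If $\dim E\ge2$, they therefore meet the restriction in [1] after $O(n)$ idle uses, at no cost in rate.

We recall the bounds to be compared. For inputs $\theta_A^{x_0}\otimes\zeta_D^{x_1}$, the partial decode-forward bound [1, Th. 1] is
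$$\mathsf R_{\text{PD-F}}=\max\min\{I(X_0X_1;B),\ I(U;E|X_1)+I(X_0;B|X_1U)\}.\tag{1}$$
The capacity asserted for Hadamard relay channels in [1, Th. 3] is its restriction to $U=X_0$:
$$\mathsf R_{\text{D-F}}=\max\min\{I(X_0X_1;B),\ I(X_0;E|X_1)\}.\tag{2}$$
The measure-forward bound [1, Th. 4] is
$$\mathsf R_{\text{M-F}}=\max I(X_0;Z_1B|X_1)\quad\text{subject to}\quad I(Z_1;Y_1|X_1B)\le I(X_1;B).\tag{3}$$
In (3), $X_0$ and $X_1$ are independent, $Y_1$ is the outcome of a measurement on $E$, and $Z_1$ is generated from $(X_1,Y_1)$.

## IV. Main Results

### A. Entangle-Forward Strategy

An *ensemble* consists of a distribution of $X=(X_1,U,X_0)$, auxiliary systems $S$ and $G$, and states $\rho^x_{SADG}$ whose marginal on $S$ does not depend on $x_0$. Put
$$\rho=\sum_xp(x)|x\rangle\langle x|\otimes\rho^x_{SADG},\qquad \omega=\mathcal N_{AD\to BE}(\rho).$$
The *surplus* of the ensemble is
$$\Delta=I(S\rangle EGX_1U)_\omega-H(DG|X_1)_\rho.\tag{4}$$

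We say that $\mathcal N$ can be *primed* if $I(S\rangle EG)>0$ at the output for some pure product input $\theta_{SA}\otimes\zeta_{DG}$. An ensemble is *admissible* if $\Delta\ge0$ and, in addition, either $\mathcal N$ can be primed or $H(DG|X_1)=0$. Define
$$\mathsf R_{\text{E-F}}(\mathcal N)=\sup\min\Big\{I(X;B)_\omega,\ \ I(U;EG|X_1)_\omega+\Delta+I(X_0;B|X_1U)_\omega\Big\},\tag{5}$$
where the supremum is over admissible ensembles.

**Remark 2.** The system $G$ stays in the relay's memory while $D$ is transmitted. The first term of (4) is the rate at which a block carries qubits to the relay. The second is the rate needed to deliver the relay's share $DG$ of the next input. The remaining $\Delta$ qubits per use carry message bits. Priming is used to deliver the share for the first block, and to treat the boundary case $\Delta=0$.

**Theorem 1.** *Every quantum relay channel satisfies*
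$$C(\mathcal N)\ge\mathsf R_{\text{E-F}}(\mathcal N)\ge\mathsf R_{\text{PD-F}}(\mathcal N).$$

The proof is given in Appendix B.

### B. Hadamard Relay Channels

For $2\le K\le d^2$, define a Hadamard relay channel $\mathcal N_{d,K}$ as follows. The inputs are $A=A'A''$ and $D=D'D''$, each component of dimension $d$. Bell measurements on $A'D'$ and $A''D''$ give outcomes $Z',Z''\in[1:d^2]$. The relay receives $(Z',Z'')$, and Bob receives $B=\min\{Z'',K\}$.

**Theorem 2.** *We have $C(\mathcal N_{d,K})=\mathsf R_{\text{E-F}}(\mathcal N_{d,K})=\log K$. If $\eta=(K-1)/d\le\frac12$, then for every $k\ge1$,*
$$\frac1k\max\big\{\mathsf R_{\text{PD-F}}(\mathcal N_{d,K}^{\otimes k}),\ \mathsf R_{\text{M-F}}(\mathcal N_{d,K}^{\otimes k})\big\}\le h(\eta)+\eta\log K.\tag{6}$$

The proof is given in Appendix C. For fixed $K$, the right-hand side of (6) vanishes as $d\to\infty$. The assist-forward bound of [1] does not apply to these channels, since they do not have orthogonal receiver components.

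**Remark 3.** Since $\mathsf R_{\text{D-F}}\le\mathsf R_{\text{PD-F}}$, formula (2) is not the capacity of every Hadamard relay channel, even after regularization. The converse in [1] lets the relay form $D_i$ from its past classical observations alone. If the relay instead keeps a system entangled with an earlier input, a joint measurement can swap entanglement onto $A_iD_i$. Our counterexamples use this memory. They do not concern a relay restricted to classical memory.

### C. Capacity Results

Consider $\mathcal N=\mathcal N'\otimes\mathcal N''$, with the factors as in Definitions 2 and 3. Either factor may be trivial. For a subspace $\Sigma\subseteq\mathbb F_2^{2\ell}$ and $q\ge0$, let
$$g(\Sigma)=\mathbb E_\Theta[\operatorname{rank}\Theta-\dim\Theta\Sigma],\qquad f(q)=\max\{\mathbb E\,g(\Sigma):\ \mathbb E\dim\Sigma\ge\ell-q\}.\tag{7}$$
The maximum is over distributions on subspaces, so $f(q)$ is the value of a finite linear program.

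**Theorem 3.** *For a controlled instrument channel $\mathcal N'$ and a linear Bell channel $\mathcal N''$, the capacity of $\mathcal N=\mathcal N'\otimes\mathcal N''$ is*
$$C(\mathcal N)=\mathsf R_{\text{E-F}}(\mathcal N)=\max\min\big\{I(X_0X_1;B')+f(q),\ \ I(X_0;E'|X_1)+q+\ell\big\},\tag{8}$$
*where $q=I(S\rangle E'X_0X_1)$. The maximum is over distributions $p_{X_0X_1}$ and pure inputs $\theta^{x_0,x_1}_{SA'}\otimes|x_1\rangle\langle x_1|_{D'}$ to $\mathcal N'$ with $q\ge0$. It suffices to take $\dim S\le\dim A'$ and $|\mathcal X_0|\le(\dim A')^2+3$.*

The proof is given in Appendix D.

**Remark 4.** The instrument supplies $q$ ebits per use. Alice and the relay confine the Bell outcome to a coset of $\Sigma$, and the coset carries information. This consumes $\ell-\dim\Sigma$ ebits, or generates entanglement if that number is negative.

We give two special cases.

#### 1) Classical relay input

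**Corollary 4.** *The capacity of a controlled instrument channel is given by (2).*

Thus (2) is valid for Hadamard relay channels whose relay *input* is classical. It also extends to the quantum relay observations of Definition 2.

#### 2) Stabilizer channels

A *stabilizer Hadamard relay channel* measures commuting Pauli observables on the qubits of $AD$. Their binary labels form a subspace $\mathsf P$. The relay receives all outcomes, and Bob receives those of a subspace $\mathsf P_B\subseteq\mathsf P$.

Let $\pi$ be the projection onto Alice's coordinates. Let $\mathsf P_0$ consist of the $z\in\mathsf P$ such that $\mathsf W_{\pi z}$ commutes with $\mathsf W_{\pi z'}$ for all $z'\in\mathsf P$. Write $\dim\mathsf P-\dim\mathsf P_0=2\ell$.

**Corollary 5.** *The capacity of a stabilizer Hadamard relay channel is*
$$C(\mathcal N)=\min\{\dim\mathsf P_B,\ \ \dim(\mathsf P_B\cap\mathsf P_0)+\ell,\ \ \dim\pi\mathsf P-\ell\}.$$

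The first and third terms limit what Bob and the relay can receive. The middle term comes from the entanglement balance.

The next statement explains why a capacity theorem needs some restriction on the class.

**Proposition 6.** *For every quantum channel $\mathcal T$, there is a Hadamard relay channel whose capacity equals the classical capacity of $\mathcal T$.*

The corollaries and the proposition are proved in Appendix E.

## V. Examples

**Example 1 (Two Bell measurements).** In $\mathcal N_{2,4}$, two qubit pairs are measured. The relay sees both outcomes and Bob sees the second. Product inputs leave at least one bit of entropy in $B$, so (1) and (2) are at most $1$. The capacity is $2$, and the following zero-error code achieves it.

For $i=2,\dots,n-1$, Alice prepares the Bell state $\Phi^{m_i}$ on $A'_iA''_{i+1}$, where $m_i$ consists of two message bits. The relay prepares an EPR pair and sends one half as $D'_i$. On receiving $Z'_i$, it applies the teleportation correction to the other half and sends it as $D''_{i+1}$. Then $A''_{i+1}D''_{i+1}$ is in the state $\Phi^{m_i}$, and Bob reads $m_i$. The relay needs one qubit of memory.

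**Example 2 (Lossy Bell measurements).** Take $\ell=2$. The outcome of pair $j$ reaches Bob with probability $\eta_j$ and is otherwise erased, independently for $j=1,2$. Then
$$C(\mathcal N)=2\max\{\eta_1,\eta_2\},\qquad \mathsf R_{\text{D-F}}(\mathcal N)=\eta_1+\eta_2.$$
So (2) is below capacity whenever the losses differ.

To see this, assume $\eta_1\le\eta_2$. Let $r_2$ be the dimension of the projection of $\Sigma$ onto the second pair, and let $r_1=\dim\Sigma-r_2\le2$. Then
$$g(\Sigma)\le\eta_1(2-r_1)+\eta_2(2-r_2)\le\eta_2(4-\dim\Sigma).$$
Hence $f(0)\le2\eta_2$, with equality when $\Sigma$ is the coordinate space of the first pair. Theorem 3 gives the capacity. With product inputs, any $j$ pairs convey at most $j$ bits, and computational basis inputs attain this. This gives $\mathsf R_{\text{D-F}}$.

**Example 3 (Weak measurement).** Let $\mathcal N'$ carry a qubit to the relay through the instrument with Kraus operators $\operatorname{diag}(\sqrt{1-p},\sqrt p)$ and $\operatorname{diag}(\sqrt p,\sqrt{1-p})$, with $D'$ and $B'$ trivial. Let $\mathcal N''$ show one Bell outcome to Bob, so that $f(q)=\min\{1+q,2\}$.

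Here $q=H(F|YX_0)$. Dephasing $F$ cannot decrease this entropy, and it leaves a bit that differs from $Y$ with probability $p$. Thus $q\le h(p)$, with equality for a maximally entangled input. Theorem 3 gives $C(\mathcal N)=1+h(p)$, whereas $\mathsf R_{\text{PD-F}}\le1$.

## VI. Summary and Discussion

### A. Achievability results

Partial decode-forward supplies the relay with a classical description of the next codeword. Entangle-forward also supplies its quantum share, and Theorem 2 shows that this can account for almost the entire capacity. We do not claim that (5) dominates measure-forward or assist-forward on every channel. We also have no general dimension bound for the auxiliary systems in (5).

### B. Degraded channels

A classical observation does not make the relay classical, since a joint measurement can teleport quantum states into its memory. The capacity of a general Hadamard relay channel is therefore still open. By Proposition 6, a single-letter formula for the whole class would give one for the classical capacity of every quantum channel, where the Holevo information is not additive [17].

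## Appendix A: Information Theoretic Tools

We ignore integer rounding. We use typical projectors, Schumacher compression, Uhlmann's theorem, and the gentle measurement lemma as in [18]. The last states that if a prescribed outcome has probability at least $1-\varepsilon$, then a square-root implementation of the measurement disturbs the joint state with any other system by $O(\sqrt\varepsilon)$ in trace norm. The measurement may be controlled by a classical register.

### A. Superposition Packing

The following known lemma is proved as in [19]. Let $\omega_B^x$ be an ensemble, and let $V$ be a function of $X$. Draw $2^{nR_a}$ i.i.d. clouds $v^n(a)$. For each cloud, draw $2^{nR_c}$ conditionally i.i.d. satellites $x^n(c|a)$.

**Lemma 7.** *If $R_c<I(X;B|V)$ and $R_a+R_c<I(X;B)$, then a POVM recovers $(a,c)$ from $\omega_B^{x^n(c|a)}$ with vanishing expected error. The first condition is not needed if $R_c=0$, and the second is not needed if $R_a=0$.*

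*Proof.* Let $\Pi,\Pi_{v^n},\Pi_{x^n}$ be the entropy-typical projectors of $\omega_B^{\otimes n},\omega_B^{v^n},\omega_B^{x^n}$, with tolerance $\delta$. Use the square-root measurement of the operators $\Pi\Pi_{x^n(c|a)}\Pi$. By gentle measurement, we may replace the received state by $\tilde\omega=\Pi_{v^n}\omega^{x^n}\Pi_{v^n}$ at a cost of $o(1)$.

The Hayashi–Nagaoka inequality [20] bounds the error by twice the probability of failing the correct test, which vanishes, plus four times the sum of the probabilities of passing the wrong tests. Each test has trace at most $2^{n(H(B|X)+\delta)}$.

Since $\mathbb E[\tilde\omega|v^n]\le2^{-n(H(B|V)-\delta)}\mathbb 1$, a wrong satellite in the same cloud contributes at most $2^{-n(I(X;B|V)-2\delta)}$. Since $\Pi_{v^n}$ commutes with $\omega^{v^n}$, we also have $\mathbb E\tilde\omega\le\omega_B^{\otimes n}$. A satellite in another cloud therefore contributes at most $2^{-n(I(X;B)-2\delta)}$. ∎

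### B. Quantum Codes with a Prescribed Input

Codes of the following kind appear in [10]. We derive the form that we need from the hashing inequality [21], which states the following. If $0<Q<I(S\rangle F)_\sigma$, then an instrument on $S^n$ with outcome $\kappa$, followed by a channel $\mathcal D_\kappa$ on $F^n$, turns $\sigma^{\otimes n}$ into $nQ$ EPR pairs with fidelity tending to one.

**Lemma 8.** *Let $V\sim p_V$, let $\varphi^v_{SP}$ be pure states, and let $\mathcal W^v_{P\to F}$ be channels. Suppose that $0<Q<I(S\rangle FV)$ at the output, and let $L$ consist of $nQ$ qubits. For each $v^n$, there are channels $\mathcal E_\kappa:L\to P^n$ and $\mathcal D_\kappa:F^n\to L$, indexed by a finite random variable $\kappa$, such that for some $\varepsilon_n\to0$:*

*(a) $\|\mathbb E_\kappa\mathcal E_\kappa(\tau)-\varphi_P^{v^n}\|_1\le\varepsilon_n$ for all $v^n$ and all states $\tau$ of $L$;*

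*(b) $\|\mathbb E_{V^n}\mathbb E_\kappa[\mathcal D_\kappa\circ\mathcal W^{V^n}\circ\mathcal E_\kappa]-\mathrm{id}\|_\diamond\le\varepsilon_n$ for i.i.d. $V^n$.*

*Proof.* First let $V$ be constant. The hashing instrument commutes with $\mathcal W^{\otimes n}$, so we may apply it to $\varphi^{\otimes n}$ before the channel. This gives states $\tau^\kappa_{L'P^n}$ with $\mathbb E_\kappa\tau^\kappa_{P^n}=\varphi_P^{\otimes n}$.

Since distillation succeeds, $\tau^\kappa_{L'}$ is close to maximally mixed on average. Uhlmann's theorem gives channels $\mathcal E_\kappa$ with
$$\mathbb E_\kappa\|(\mathrm{id}\otimes\mathcal E_\kappa)(\Phi_{L'L})-\tau^\kappa\|_1\to0.$$
Thus (a) holds for the maximally mixed input, and the average entanglement fidelity tends to one.

Now add to $\kappa$ a uniform Pauli operator, applied before encoding and undone after decoding. This gives (a) for all inputs. It also turns the average channel into a Pauli channel whose identity weight is the entanglement fidelity, which gives (b).

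For general $V$, consider each letter $v$ with $p(v)>0$ and positive coherent information. Use the code above on the first $n(p(v)-\delta)$ positions where $v$ occurs. Send $\varphi_P^{v_i}$ in all other positions. For small $\delta$, these codes together carry $nQ$ qubits. If a letter occurs too rarely, discard $L$ and send $\varphi_P^{v^n}$. This event has vanishing probability. ∎

### C. Reduction to Subspaces

The next lemma is an entropic consequence of the optimality of subgroups in finite Brascamp–Lieb inequalities [22]. We give a short proof by the doubling method [23].

**Lemma 9.** *Let $Z\in\mathbb F_2^{2\ell}$, and let $(W,Z)$ be independent of $\Theta$. There is a random subspace $\Sigma$, independent of $\Theta$, with*
$$\mathbb E\dim\Sigma\ge H(Z|W),\qquad\mathbb E\dim\Theta\Sigma\le H(\Theta Z|\Theta W).$$

*Proof.* For $\lambda\ge0$, let $\mu_\lambda$ be the minimum of $\Psi(Z)=H(\Theta Z|\Theta)-\lambda H(Z)$ over all distributions. Let $Z_1,Z_2$ be independent copies of a minimizer, and put $Z_+=Z_1+Z_2$. By the chain rule, and since conditioning reduces entropy,
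$$2\mu_\lambda\ge\Psi(Z_+)+H(\Theta Z_1|\Theta Z_+\!,\Theta,Z_+)-\lambda H(Z_1|Z_+)\ge\Psi(Z_+)+\mu_\lambda.$$
So $Z_+$ is also a minimizer.

Each doubling squares the Fourier coefficients. They therefore converge to the indicator of the subspace $\{\xi:\xi\cdot Z_1\text{ is constant}\}$. The limiting distribution is uniform on a subspace, and it is a minimizer by continuity. Hence, for every $\lambda\ge0$,
$$H(\Theta Z|\Theta W)\ge\lambda H(Z|W)+\min_\Sigma\big[\mathbb E_\Theta\dim\Theta\Sigma-\lambda\dim\Sigma\big].$$
By linear programming duality, the maximum of the right-hand side over $\lambda$ is the least value of $\mathbb E\dim\Theta\Sigma$ subject to $\mathbb E\dim\Sigma\ge H(Z|W)$. ∎

## Appendix B: Proof of Theorem 1 (Entangle-Forward Strategy)

For the second inequality, take $S$ trivial and $\rho^x=\theta_A^{x_0}\otimes\zeta_{DG}^{x_1}$, where $G$ purifies the relay's input in (1). Then $H(DG|X_1)=\Delta=0$, so the ensemble is admissible. Since $I(U;EG|X_1)\ge I(U;E|X_1)$, both terms in (5) are at least their counterparts in (1).

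For the first inequality, fix an admissible ensemble and put $V=(X_1,U)$. If $H(DG|X_1)>0$ and $\Delta=0$, use the priming input instead with a small probability $\gamma$, and record this choice in $X_1$. The surplus becomes positive, and each term in (5) keeps at least a fraction $1-\gamma$ of its value. We may therefore assume that either $H(DG|X_1)=0$, or $\Delta>0$ and $\mathcal N$ can be primed.

Choose nonnegative rates with
$$R_b<I(U;EG|X_1),\quad R_s<\Delta,\quad R_c<I(X_0;B|V),\quad R_b+R_s+R_c<I(X;B),\tag{9}$$
setting a rate to zero when its upper bound is zero. Their sum $R$ can approach the minimum in (5). If $H(DG|X_1)=0$, put $Q_0=0$. Otherwise, choose
$$H(DG|X_1)<Q_0<I(S\rangle EGV)-R_s.\tag{10}$$

Let $\varphi^v_{SP}$ purify $\rho_S^v$. Since $\rho_S^x=\rho_S^v$, there are channels $\mathcal T^x_{P\to ADG}$ that map $\varphi^v$ to $\rho^x$. Define
$$\mathcal W^v_{P\to EG}=\operatorname{Tr}_B\circ\,\mathcal N\circ\sum_{x_0}p(x_0|v)\mathcal T^{v,x_0}.$$
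Lemma 8 applies to these channels with $Q=R_s+Q_0$. If $Q=0$, the encoder simply prepares $\varphi_P^{v^n}$.

### A. Code Construction

We use $T$ blocks of length $n$. Block $j$ has a message $(b_j,s_j,c_j)$ with rates $(R_b,R_s,R_c)$. The relay will decode $a_j=(b_j,s_j)$. The value $a_0$ and the message of block $T$ are fixed.

*1) Codebooks.* Independently for each block, draw superposition codewords $x_1^n(a)$, $u^n(b|a)$, and $x_0^n(c|a,b)$ according to $p$. Independently of these, draw the variable $\kappa$ of Lemma 8 for each $v^n$.

For each $x_1^n$, fix a Schumacher compressor from $(DG)^n$ to $nQ_0$ qubits, using the conditional typical projector of $\rho_{DG}^{x_1^n}$. If $Q_0=0$, this state is pure and the projector has rank one.

*2) Encoding.* Alice prepares all her inputs before transmission, in reverse order. She starts with a register $C_T$ of $nQ_0$ qubits in a fixed state. For $j=T,\dots,1$, let $x^n$ be the codeword of $(a_{j-1},b_j,c_j)$. She proceeds as follows.

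1. She forms the register $L_j$ from the basis state $|s_j\rangle$ and $C_j$.
2. She applies $\mathcal E_\kappa$ and then $\mathcal T^{x^n}$, obtaining $A^n(j)$ and $(DG)^n$.
3. She compresses $(DG)^n$ into a register $C_{j-1}$, using $x_1^n(a_{j-1})$.

If $Q_0>0$, she first sends $C_0$ to the relay by Lemma 8, while the relay feeds in the priming state $\zeta_{DG}$. This takes $O(n)$ uses, independently of $T$, with vanishing diamond-norm error. She then transmits $A^n(1),\dots,A^n(T)$.

*3) Relay encoding.* At the start of block $j$, the relay holds estimates $\tilde a_{j-1}$ and $\tilde C_{j-1}$. It decompresses $\tilde C_{j-1}$, transmits $D^n$, and keeps $G^n$.

At the end of the block, it measures $(EG)^n$ to obtain $\tilde b_j$. It uses the POVM of Lemma 7 for the single cloud $x_1^n(\tilde a_{j-1})$ and the satellites $u^n(\cdot|\tilde a_{j-1})$. It then applies $\mathcal D_\kappa$ for the estimated $v^n$, reads $\tilde s_j$, and keeps the remaining register as $\tilde C_j$.

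*4) Decoding.* Bob decodes backwards. Knowing $b_j$, he measures $B^n(j)$ to find $(a_{j-1},c_j)$. He uses Lemma 7 with clouds $(x_1^n(a),u^n(b_j|a))$ and satellites determined by $x_0^n(c|a,b_j)$.

### B. Error Analysis

Fix the messages. All estimates below are uniform in them.

First suppose that the relay starts block $j$ with the true $a_{j-1}$ and with Alice's register $C_{j-1}$. The register $L_j$ may be entangled with her later inputs. However, their joint state is independent of the random code of block $j$. We treat that code as a classical register.

By Lemma 8(a), given the codewords and averaged over $\kappa$, the state of $(ADG)^n$ before compression is within $\varepsilon_n$ of $\rho^{x^n}$. By (10), or by purity if $Q_0=0$, compression succeeds with probability tending to one. Gentle measurement allows us to replace compression and decompression by the identity, at a cost of $o(1)$ in the joint state of all systems.

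After this replacement, the output averaged over $\kappa$ is within $\varepsilon_n$ of $\omega^{x^n}_{BEG}$. Neither Bob's POVM nor the relay's POVM depends on $\kappa$. The relay's POVM also does not depend on the $x_0$-codewords, and averaging over them gives $\omega_{EG}^{v^n}$. By (9) and Lemma 7, the relay finds $b_j$ with probability tending to one. Likewise, Bob finds $(a_{j-1},c_j)$ when given the true $b_j$.

By gentle measurement again, we may omit the relay's measurement and give it $b_j$. Now discard $B^n(j)$ and average over the random code of block $j$. The resulting map on $L_j$ is exactly the channel in Lemma 8(b). The relay thus recovers $s_j$ and $C_j$, preserving their correlations with all later blocks. Let $\delta_n\to0$ bound the total trace-norm error of this block, Bob's error probability in it, and the priming error.

To remove the assumption on the start of the block, let $\sigma_j$ be the actual joint state, at that time, of:

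- the random codes of blocks $j,\dots,T$;
- the inputs $A^n(j),\dots,A^n(T)$;
- the relay's estimates $\tilde a_{j-1},\tilde C_{j-1}$.

Let $\sigma_j^*$ be the corresponding state with $a_{j-1},C_{j-1}$ as Alice prepared them. Running block $j$ is a channel that maps $\sigma_j$ to $\sigma_{j+1}$. We have shown that it maps $\sigma_j^*$ to within $\delta_n$ of $\sigma_{j+1}^*$. By induction, $\|\sigma_j-\sigma_j^*\|_1\le j\delta_n$.

Bob's measurement with the true $b_j$ therefore errs with probability at most $(j+1)\delta_n$. His measurements act on different blocks, and the first error of the backward decoder is an error of one of them. The total error probability is thus at most $(T+1)^2\delta_n$.

Some realization of the random code meets this bound on average over the messages. Its rate is $(T-1)R/(T+O(1))$. Let $n\to\infty$ and then $T\to\infty$. ∎

## Appendix C: Proof of Theorem 2 (Separation)

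Bob's output takes $K$ values, so $C\le\log K$. The channel can be primed by entanglement swapping on $A'D'$. Take $X_1,U$ constant, $X_0$ uniform on $[1:K]$, and
$$\rho^{x_0}=\Phi_{SA'}\otimes\Phi_{D'G}\otimes\Phi^{x_0}_{A''D''}.$$
Then $I(S\rangle EG)=H(DG)=\log d$, so $\Delta=0$. Since $B=X_0$, both terms in (5) equal $\log K$.

For (6), consider any ensemble of inputs $\theta^{x_0}_{A^k}\otimes\zeta^{x_1}_{D^k}$. Given the labels, each pair $A''_iD''_i$ is in a product state. Hence $\Pr(B_i<K)\le\eta$, and
$$I(X_0X_1;B^k)\le\sum_iH(B_i)\le k\big(h(\eta)+\eta\log K\big).$$
This bounds (1). It also bounds (3), because the constraint there gives
$$I(X_0;Z_1B^k|X_1)\le I(X_0;B^k|X_1)+I(Y_1;Z_1|X_1B^k)\le I(X_0X_1;B^k).\qquad∎$$

## Appendix D: Proof of Theorem 3 (Capacity)

### A. Achievability

Fix an ensemble for $\mathcal N'$ as in (8), and an independent random subspace $\Sigma$ attaining $f(q)$.

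A symplectic change of basis brings any subspace to a product form. In this form, it is zero on $r_0$ qubit pairs, the $\mathsf Z$-axis on $r_1$ pairs, and all of $\mathbb F_2^2$ on $r_2$ pairs. Thus $r_0+r_1+r_2=\ell$ and $\dim\Sigma-\ell=r_2-r_0$. On the three kinds of pairs, prepare respectively
$$\Phi_{A''D''},\qquad|00\rangle_{A''D''},\qquad\Phi_{S''A''}\otimes\Phi_{D''G}.$$

The change of basis is implemented by $\mathsf C\otimes\overline{\mathsf C}$ on $A''D''$, where $\mathsf C$ is a Clifford unitary. This operator permutes the Bell basis by the corresponding symplectic map. Finally, apply a uniform Pauli operator $\mathsf W_{Z_0}$ to $A''$.

The outcome $Z$ is uniform on $Z_0+\Sigma$. The relay's input $D''G$ has entropy $r_0$, and the measurement leaves $r_2$ ebits on $S''G$.

Apply Theorem 1 to the product of the two ensembles. In (5), use $(X_1,\Sigma)$ as the variable $X_1$, use $(X_0,Z_0)$ as $U$, and make the third variable constant. The reference is $SS''$. The surplus is
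$$\Delta=q+\mathbb E\dim\Sigma-\ell\ge0.$$
The ensemble is admissible: for $\ell\ge1$ the channel can be primed by swapping, and for $\ell=0$ we have $H(DG|X_1)=0$.

The first term in (5) is $I(X_0X_1;B')+\mathbb E g(\Sigma)$. The second is at least
$$I(X_0;E'|X_1)+(2\ell-\mathbb E\dim\Sigma)+\Delta=I(X_0;E'|X_1)+q+\ell.$$
So $\mathsf R_{\text{E-F}}$ is at least the maximum in (8).

### B. Converse

Fix a code of length $n$ with a uniform message $M$. Since $\mathcal N'$ measures $D'$ in the basis $\{|t\rangle\}$, we may let the relay make this measurement before transmitting. Split each channel use into two *steps*, $\mathcal N'$ followed by $\mathcal N''$.

At any moment, let $\Omega$ list all values of $t,Y,\Theta,Z$ produced so far, and give the relay a permanent copy. Let $G$ be everything else that the relay holds, including its unsent inputs. Let $\bar A$ denote Alice's unsent inputs. Define
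$$\alpha=I(M;\Omega G),\qquad\beta=\sum_{m,w}\Pr(M=m,\Omega=w)\,E_{\rm form}\big(\rho^{m,w}_{\bar A:G}\big).$$

Given $(M,\Omega)$, Bob's past outputs are in a state determined by $\Omega$, in tensor product with $\bar AG$. Initially, $\alpha=\beta=0$. At the end, $\beta=0$ and $\alpha\ge I(M;B^n)$.

The relay's operations increase neither quantity, including when it adds a measurement outcome to $\Omega$. Write $\delta\alpha,\delta\beta$ for the increments in a channel step. Summing over the $2n$ steps gives
$$\sum\delta\beta\ge0,\qquad I(M;B^n)\le\sum(\delta\alpha+\delta\beta).\tag{11}$$
The chain rule and data processing also give
$$I(M;B^n)\le\sum I(M\Omega;B_{\rm step}),\tag{12}$$
where $\Omega$ is taken just before the step.

*1) An instrument step.* We claim that there is an ensemble as in (8), with $q\ge0$, such that
$$I(M\Omega;B')\le I(X_0X_1;B'),\qquad\delta\beta\le q,\qquad\delta\alpha+\delta\beta\le I(X_0;E'|X_1)+q.\tag{13}$$

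For each value of $(M,\Omega)$, choose an optimal pure-state decomposition of $\bar AG$, with index $J$. Put $X_0=(M,\Omega,J)$, $X_1=t$, and $X=(X_0,X_1)$. Then $\beta=H(G|X)$, and the first inequality in (13) holds. By strong subadditivity,
$$\delta\alpha=I(M;E'|\Omega G)\le H(E'|X_1)-H(E'|GX)=I(X_0;E'|X_1)+I(E';G|X).$$
The other two inequalities will therefore follow from
$$\delta\beta+I(E';G|X)\le q.\tag{14}$$
By convexity of $E_{\rm form}$, it suffices to treat each $x$ separately. All entropies in the next two paragraphs are conditioned on $X=x$.

If $t$ is efficient, the state of Alice's remaining inputs and $FG$ is pure given $Y$. Its entanglement is $H(FG|Y)$. The contribution to the left-hand side of (14) is at most
$$H(FG|Y)-H(G)+I(YF;G)=H(F|Y).$$
Let $S$ purify the input state of $A'$. Then $H(F|Y)=I(S\rangle E')\ge0$, as required.

If $t$ is entanglement-breaking, let $\Lambda$ index the rank-one Kraus operators, so that $Y$ is a function of $\Lambda$. Given $\Lambda$, the system $F$ is in a fixed pure state, and Alice's remaining inputs and $G$ are jointly pure. The new entanglement is at most $H(G|\Lambda)$, and $I(E';G)\le I(\Lambda;G)$. The contribution to (14) is therefore at most zero. Decompose the state of $A'$ into pure states, add the index to $X_0$, and take $S$ uncorrelated. The contribution to $q$ is then zero, and the mutual informations on the right-hand sides of (13) do not decrease. This proves the claim.

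*2) A Bell step.* We claim that
$$\begin{gathered}\delta\alpha+\delta\beta\le\ell,\qquad\delta\beta\le H(Z|M\Omega)-\ell,\\ I(M\Omega;B'')\le\mathbb E\operatorname{rank}\Theta-H(\Theta Z|\Theta M\Omega).\end{gathered}\tag{15}$$
The last inequality holds because $\Theta$ is independent of $(M,\Omega,Z)$.

For the first, note that the step can be simulated by handing $A''$ to the relay, which then measures locally. The identity channel is an efficient instrument. For it, the last bound in (13) is $I(X_0;A'')+H(A''|X_0)=H(A'')\le\ell$.

For the second, write $G=D''G_0$, and consider a pure state $\psi$ of $\bar AG$. Averaging over the local unitaries $\mathsf W_z\otimes\overline{\mathsf W}_z$ on $A''D''$ dephases these systems in the Bell basis. This gives
$$\tau=\sum_zp(z)\,\Phi^z_{A''D''}\otimes\psi^z,$$
where each $\psi^z$ is pure. Thus $H(\tau)=H(Z)$ and $H(D''G_0)_\tau=\ell+H(G_0)$. Coherent information is convex and invariant under local unitaries, so
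$$\ell+H(G_0)-H(Z)=I(\bar A\rangle G)_\tau\le I(\bar A\rangle G)_\psi=H(G)_\psi.$$
After the measurement, the entanglement is $H(G_0|Z)\le H(G_0)$. It has therefore grown by at most $H(Z)-\ell$. Averaging over an optimal decomposition gives
$$\delta\beta\le H(Z|M\Omega J)-\ell\le H(Z|M\Omega)-\ell.$$

*3) Combining the steps.* Let $i$ be a uniform time index. Merge the $n$ ensembles in (13) by adding $i$ to $X_0$. The resulting $q$ is the average of the $n$ values, and both mutual informations are at least their averages. For the Bell steps, put $W=(i,M,\Omega)$ and $Z=Z_i$.

The first inequality in (11), with (13) and (15), gives $H(Z|W)\ge\ell-q$. Lemma 9 therefore yields a random subspace that is feasible in (7), and
$$\mathbb E\operatorname{rank}\Theta-H(\Theta Z|\Theta W)\le f(q).$$
Now (12) and the second inequality in (11) give
$$\tfrac1nI(M;B^n)\le\min\{I(X_0X_1;B')+f(q),\ I(X_0;E'|X_1)+q+\ell\}.$$
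Fano's inequality and the Holevo bound complete the converse.

For the dimension bounds, a purification needs only $\dim S\le\dim A'$. For each $x_1$, it suffices to preserve the average state of $A'$, the two conditional output entropies, and the coherent information. These are $(\dim A')^2+2$ real numbers, so Carathéodory's theorem gives the bound on $|\mathcal X_0|$. The maximum is attained by compactness. ∎

## Appendix E: Proofs of Corollaries 4 and 5 and Proposition 6

*Corollary 4.* Here $\ell=0$ and $f=0$. Measure $S$ in a basis, with outcome $J$. Coherent information is at most the Holevo information of the resulting pure-state decomposition, so $q\le I(J;E'|X_0X_1)$. Adding $J$ to $X_0$ and discarding $S$ therefore decreases neither term in (8). The maximum reduces to (2). ∎

*Corollary 5.* We use the bipartite stabilizer normal form [24], adapted to $\mathsf P_B$. Choose a complement $\mathsf P_1$ of $\mathsf P_0$ in $\mathsf P$ such that
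$$\mathsf P_B=(\mathsf P_B\cap\mathsf P_0)\oplus(\mathsf P_B\cap\mathsf P_1).$$
Let $k_0$ and $k_1$ be the dimensions of the two summands.

The commutation form of Alice's parts is nondegenerate on $\mathsf P_1$. The relay's parts have the same form, since the full observables commute. Local Clifford unitaries therefore map a symplectic basis of $\mathsf P_1$ to $\mathsf X_i\otimes\mathsf X_i$ and $\mathsf Z_i\otimes\mathsf Z_i$, $i\le\ell$, up to signs. They can simultaneously map $\mathsf P_0$ to products of $\mathsf Z$ operators on the remaining qubits.

The channel is thus a product of a classical linear deterministic channel and a linear Bell channel with a fixed matrix of rank $k_1$. For the classical factor, $q=0$, and uniform inputs maximize both mutual informations in (8). Their values are $k_0$ and $\dim\pi\mathsf P_0=\dim\pi\mathsf P-2\ell$.

For the Bell factor, $g(\Sigma)\le\min\{k_1,2\ell-\dim\Sigma\}$. Equality holds for an $\ell$-dimensional $\Sigma$ that contains, or is contained in, $\ker\Theta$. Hence $f(0)=\min\{k_1,\ell\}$. Substitution in (8) gives the formula. ∎

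*Proposition 6.* Let $\mathcal T$ have output dimension $d$. Give the relay a $d$-dimensional quantum input and a classical input $t\in[1:d]$. The relay channel applies $\mathcal T$ to $A$, and performs a Bell measurement on the result and the relay's quantum input. The relay receives the outcome and $t$, and Bob receives $t$. This is a Hadamard relay channel.

A receiver of $\mathcal T^{\otimes n}$ can simulate the measurements, the relay, and Bob. Hence $C(\mathcal N)$ is at most the classical capacity of $\mathcal T$.

Conversely, apply Theorem 1 to $\mathcal N^{\otimes k}$. Let $X_1=t^k$ be uniform, let the relay's quantum inputs be maximally entangled with $G$, and let $U$ independently label an optimal ensemble for $\mathcal T^{\otimes k}$. Take $S$ and $X_0$ trivial, so that $H(DG|X_1)=\Delta=0$. By teleportation, $I(U;EG|X_1)$ equals the Holevo information $\chi(\mathcal T^{\otimes k})$, which is at most $k\log d=I(X;B)$. Thus $C(\mathcal N)\ge\chi(\mathcal T^{\otimes k})/k$ for every $k$. The supremum over $k$ is the classical capacity of $\mathcal T$ [18]. ∎

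## References

[1] U. Pereg, "Quantum relay channels," arXiv:2411.16263, 2024. Journal version: *IEEE Trans. Inf. Theory*, vol. 71, no. 11, 2025.

[2] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Probab.*, vol. 3, 1971.

[3] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[4] I. Savov, M. M. Wilde, and M. Vu, "Partial decode-forward for quantum relay channels," *Proc. IEEE ISIT*, 2012.

[5] D. Ding, H. Gharibyan, P. Hayden, and M. Walter, "A quantum multiparty packing lemma and the relay channel," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[6] Y. Ilin and U. Pereg, "Quantum information transmission over quantum relay channels," arXiv:2507.06770, 2025.

[7] Y. Ilin and U. Pereg, "Quantum teleportation over a noisy relay channel," arXiv:2609.23459, 2026.

[8] E. Mizrahi and U. Pereg, "Can quantum entanglement increase the capacity of a classical relay channel?" arXiv:2610.25334, 2026.

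[9] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[10] I. Devetak and P. W. Shor, "The capacity of a quantum channel for simultaneous transmission of classical and quantum information," *Commun. Math. Phys.*, vol. 256, 2005.

[11] C. H. Bennett, A. W. Harrow, D. W. Leung, and J. A. Smolin, "On the capacities of bipartite Hamiltonians and unitary gates," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[12] S. Pirandola, "Quantum reading of a classical digital memory," *Phys. Rev. Lett.*, vol. 106, 2011.

[13] A. Winter and D. Yang, "Potential capacities of quantum channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] D. Ding, Y. Quek, P. W. Shor, and M. M. Wilde, "Entropy bound for the classical capacity of a quantum channel assisted by classical feedback," *Proc. IEEE ISIT*, 2019.

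[15] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, "Mixed-state entanglement and quantum error correction," *Phys. Rev. A*, vol. 54, 1996.

[16] M. Żukowski, A. Zeilinger, M. A. Horne, and A. K. Ekert, "'Event-ready-detectors' Bell experiment via entanglement swapping," *Phys. Rev. Lett.*, vol. 71, 1993.

[17] M. B. Hastings, "Superadditivity of communication capacity using entangled inputs," *Nature Physics*, vol. 5, 2009.

[18] M. M. Wilde, *Quantum Information Theory*, 2nd ed. Cambridge University Press, 2017.

[19] O. Fawzi, P. Hayden, I. Savov, P. Sen, and M. M. Wilde, "Classical communication over a quantum interference channel," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[20] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[21] I. Devetak and A. Winter, "Distillation of secret key and entanglement from quantum states," *Proc. R. Soc. A*, vol. 461, 2005.

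[22] M. Christ, "The optimal constants in Hölder–Brascamp–Lieb inequalities for discrete Abelian groups," arXiv:1307.8442, 2013.

[23] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[24] D. Fattal, T. S. Cubitt, Y. Yamamoto, S. Bravyi, and I. L. Chuang, "Entanglement in the stabilizer formalism," arXiv:quant-ph/0406168, 2004.
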